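# Ordering Interleaved Finite-State Markov Channels for Every Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two finite-state Markov channels under a random interleaver known to the receiver. Both channels have finite alphabets and strictly positive output probabilities, and the first distinguishes all input words of some length. We prove that two properties are equivalent. One is that every code sequence reliable on the second channel, with a fixed fraction of its symbols to spare, is reliable on the first. The other is that the first channel has at least as much mutual information for every iid input with iid side information at the receiver. When they hold, optimal block error probability transfers up to a constant factor and an exponentially small term, uniformly over all codes. Within this class, Eckford's broken-chain ordering therefore holds for every interleaved code. We also deduce that interleaved and scrambled Reed–Muller codes have vanishing block error at all rates below the symmetric capacity of any injective, indecomposable, binary-input finite-state channel.

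## I. Introduction

In a finite-state Markov channel, a hidden Markov chain selects the law of each channel use [1], [2]. An ordering of channels is most useful when, as in Shannon's work [3], it carries codes from one channel to another. Eckford, Kschischang and Pasupathy [4] gave such an ordering for iteratively decoded LDPC codes. Eckford [5] ordered *broken-chain* families of Markov channels by mutual information under iid inputs, and left general inputs open. These conditions are only sufficient, and an inequality between iid information rates does not by itself control a given code.

For memoryless channels, the link is the *more capable* order of Körner and Marton [6], in which a single-letter comparison extends to all input laws. Şaşoğlu [7] used it to transfer block error probability, with a loss of the order of the block length. Later developments include [8] and [9]. The underlying argument changes one coordinate at a time and needs conditionally independent outputs. For channels with memory, recent results concern particular code families [10], [11]. In [10], scrambled Reed–Muller codes are shown to reach the symmetric capacity with vanishing bit error, and block error is posed as an open problem.

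This paper gives a necessary and sufficient condition for one interleaved Markov channel to be better than another for every code. The channels may have different states and outputs, and the codes may be nonlinear, of any rate and minimum distance. The condition is the iid comparison of [5], with side information added. The restrictions are as follows.

- The interleaver is uniformly random, error probability is averaged over it, and decoding is optimal. Without interleaving the result is false (Example 2).
- The code must work on the worse channel with an arbitrarily small fixed fraction of its symbols unsent.
- Output probabilities are positive, and the better channel distinguishes all input words of some length. The latter assumption cannot simply be dropped (Example 3).

The proof replaces one channel by the other, a block at a time, in the spirit of the interpolation method [12]. The pinning lemma of [13], [14] bounds the total loss in equivocation by $o(n)$, which is too weak for block error. We use that bound to show that the posterior is confined to a small Hamming ball on the unsent positions. We then run the interpolation again, and the loss is exponentially small.

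Section II gives the model and Section III the order. Section IV contains the theorem, its proof and its consequences. The lemmas are proved in the Appendix.

## II. Model

Alphabets are finite and logarithms are natural. We write $\|\cdot\|$ for total variation distance, $h$ for binary entropy, and $a*b=a(1-b)+b(1-a)$. For a probability law $\lambda$, put $e(\lambda)=1-\max_x\lambda(x)$. The mutual information of a channel $V$ with input law $\lambda$ is $I(\lambda,V)$.

A *Markov channel* $\mathsf c=(\mathbf P,W)$ has input alphabet $\mathcal X$, of size $q\ge2$. Its states $S_t$ form a regular (irreducible and aperiodic) Markov chain with matrix $\mathbf P$. The chain is in its steady state $\pi$ and is independent of the inputs. The law of $k$ uses is
$$W_k(\mathbf y|\mathbf x)=E\prod_{t=1}^kW(y_t|x_t,S_t).$$
The channel $W_k^+$ outputs $(S_1,S_{k+1})$ as well.

We call $\mathsf c$ *positive* if every $W(y|x,s)\ge w>0$, and then write $L=\log(1/w)$. We call it *separating* if the rows of $W_\ell$ are pairwise distinct for some $\ell$. The least distance between these rows is denoted by $d_0$. For example, a Gilbert–Elliott channel is positive and separating if its inversion probabilities lie in $(0,1)$ and their steady-state mean is not $1/2$.

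Suppose that a channel satisfies $V(y|x)\le \exp(\Lambda)V(y|x')$ for all $x,x',y$. Up to a common constant, the partial derivatives of $I(\cdot,V)$ are divergences lying in $[0,\Lambda]$. Hence
$$|I(\lambda,V)-I(\lambda',V)|\le\Lambda\|\lambda-\lambda'\|,\qquad I(\lambda,V)\le\Lambda\, e(\lambda).\tag{1}$$
For positive $\mathsf c$, this applies to $W_k$ and $W_k^+$ with $\Lambda=kL$.

## III. Comparing Markov channels

### A. Inputs with side information

A *profile* $\nu$ is a finitely supported distribution over probability laws on $\mathcal X$. Draw $A_1,A_2,\ldots$ iid from $\nu$, draw each $X_t$ independently from $A_t$, and give the $A_t$ to the receiver. This is the a priori information of EXIT analysis [15]. A one-point profile is an ordinary iid input.

Put $e(\nu)=E\,e(A_1)$ and $J(\nu,V)=E\,I(A_1\otimes\cdots\otimes A_k,V)$. Because the inputs are independent, $J(\nu,W_k)$ is superadditive in $k$ (compare [5, Lemma 1]). Thus
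$$I[\mathsf c](\nu):=\lim_k\frac{J(\nu,W_k)}k=\sup_k\frac{J(\nu,W_k)}k.\tag{2}$$
We write $\mathsf c\succeq\mathsf c'$ if $I[\mathsf c](\nu)\ge I[\mathsf c'](\nu)$ for every profile $\nu$.

**Lemma 1.** *If $\mathsf c$ is positive, there is $K_0$ such that, for all $k$ and $\nu$,*
$$J(\nu,W_k)\le kI[\mathsf c](\nu)\le J(\nu,W_k^+)\le J(\nu,W_k)+K_0e(\nu).$$
*Also $I[\mathsf c](\nu)\le Le(\nu)$. If $\mathsf c$ is separating as well, then $I[\mathsf c](\nu)\ge\kappa e(\nu)$ for a constant $\kappa>0$.*

The factor $e(\nu)$ keeps the boundary error negligible even when almost all inputs are known.

### B. Ordered families

*Broken chains.* In [5], $\mathsf c'$ belongs to the family $\mathcal D_{\mathsf c}$ if revealing some input-independent variable splits it into independent steady-state segments of $\mathsf c$. If the segments have lengths $\ell_j$, then (2) gives
$$J(\nu,W'_n)\le E\sum_jJ(\nu,W_{\ell_j})\le nI[\mathsf c](\nu).$$
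Hence $\mathsf c\succeq\mathsf c'$.

*Additive noise.* Call a binary-input Markov channel *additive* if its output is $(Y_t,Z_t\oplus x_t)$, where the process $(Y_t,Z_t)$ does not depend on the input. Let $u_k=H(Z_1^k|Y_1^k)/k$. The function $u\mapsto h(a*h^{-1}(u))$ is convex, and strictly so for $0<a<1/2$ [16]. Arguing as for memoryless channels [7],
$$
\begin{aligned}
J(\nu,W_k)&\ge\sum_{t=1}^kH(Z_t\oplus X_t\mid Y_1^k,Z_1^{t-1},A_t)-ku_k\\
&\ge k\,E\,h\big(A_1(1)*h^{-1}(u_k)\big)-ku_k .
\end{aligned}
$$
Therefore
$$\mathsf c\succeq\mathrm{BSC}(p_*),\quad\text{where } p_*\le\tfrac12\text{ and }\log2-h(p_*)=I[\mathsf c](\text{uniform}).\tag{3}$$

For memoryless channels, side information does not change the order. With memory it does.

**Example 1.** Let $\mathsf g$ be the Gilbert–Elliott channel with switching probability $0.1$ and inversion probabilities $0.1$ and $0.3$, as in [5]. Let $Z_t$ be its noise, and put
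$$Q=\Pr(Z_0=1\mid Z_t,\ t\ne0)\in[0.1,0.3],\qquad C_0=\log2-E\,h(Q).$$
For iid Bernoulli($p$) inputs with $p\notin\{0,\frac12,1\}$, the chain rule and strict convexity give
$$I[\mathsf g](p)\le E[h(p*Q)-h(Q)]<C_0h(p)/\log2 .$$
Also $I[\mathsf g](\frac12)<C_0$. Otherwise $Z_0$ would be independent of its future given its past. That would imply $I(Z_1;Z_{\le0})=I(Z_1;Z_{\le-j})\to0$, although $Z_0$ and $Z_1$ are correlated.

By Lemma 1, $I[\mathsf g](p)/h(p)$ is continuous and tends to zero at the endpoints. Its supremum is therefore below some $\rho<C_0/\log2$.

Let $\mathsf c$ be the erasure channel with erasure probability $1-\rho$, made positive by a little symmetric output noise. Choose $p_0<1/2$ with $\rho h(p_0)>Lp_0$, where $L$ belongs to $\mathsf g$. For small enough noise, $I[\mathsf c](p)\ge I[\mathsf g](p)$ on $[p_0,1-p_0]$. Concavity gives $I[\mathsf c](p)\ge Lp$ on $[0,p_0]$. By symmetry, $\mathsf c$ is at least as good as $\mathsf g$ for *every* iid input.

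Now let $\nu_t$ make each input uniform with probability $t$, and known otherwise. Then $I[\mathsf c](\nu_t)\le t\rho\log2$. On the other hand, $\liminf_{t\to0}I[\mathsf g](\nu_t)/t\ge C_0$, since known neighboring inputs reveal their noise. Thus $\mathsf c\not\succeq\mathsf g$.

## IV. Main result

### A. Definitions and notation

To send $\mathbf x\in\mathcal X^n$ with $m\le n$ *interleaved uses* of $\mathsf c$, draw positions $i_1,\ldots,i_m$ uniformly without replacement and transmit $x_{i_1},\ldots,x_{i_m}$. The observation $O$ consists of the positions and the outputs. Non-integer $m$ is rounded down.

For $\mathbf X\sim\mu$, write $H_m[\mathsf c](\mu)=H(\mathbf X|O)$. The information density is
$$\imath_\mu(\mathbf x;O)=\log\frac{p(O|\mathbf x)}{\sum_{\mathbf x'}\mu(\mathbf x')p(O|\mathbf x')}.$$

For a code $\mathcal C\subseteq\mathcal X^n$, let $\varepsilon_m[\mathsf c](\mathcal C)$ be the block error probability of the worst codeword, minimized over randomized decoders. By the minimax theorem, it is also the largest MAP error probability over priors on $\mathcal C$.

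### B. Result

**Theorem 1.** *Let $\mathsf c$ and $\mathsf c'$ be positive Markov channels with the same input alphabet, and let $\mathsf c$ be separating. The following are equivalent.*

*(i) $\mathsf c\succeq\mathsf c'$.*

*(ii) $H_n[\mathsf c](\mu)\le H_n[\mathsf c'](\mu)+o(n)$, uniformly over all laws $\mu$ on $\mathcal X^n$.*

*(iii) For every $\delta\in(0,1)$ there are $K,\gamma>0$ such that, for every $n$ and every code $\mathcal C\subseteq\mathcal X^n$,*
$$\varepsilon_n[\mathsf c](\mathcal C)\le K\,\varepsilon_{(1-\delta)n}[\mathsf c'](\mathcal C)+K\exp(-\gamma n).\tag{4}$$

*(iv) For every $\delta\in(0,1)$ and every sequence of codes $\mathcal C_n\subseteq\mathcal X^n$, if $\varepsilon_{(1-\delta)n}[\mathsf c'](\mathcal C_n)\to0$, then $\varepsilon_n[\mathsf c](\mathcal C_n)\to0$.*

*Moreover, if (i) fails, there are $\delta$ and a code sequence for which the first probability in (iv) tends to $0$ and the second tends to $1$.*

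To prepare the proof, assume (i) and fix $\delta$. Take $w$, $L$ and $K_0$ common to both channels. The block length $k$ will be fixed in Lemma 2. Put
$$g=\lfloor\sqrt k\rfloor,\qquad R=\Big\lfloor\frac{\delta n}{8k}\Big\rfloor,\qquad N=\Big\lfloor\frac nk\Big\rfloor-R,\qquad M=N-R .$$
Throughout, $n$ is sufficiently large. Neither this threshold nor the constants $K,\gamma>0$, which may change between occurrences, depend on the code or the prior.

We use two kinds of blocks, each occupying $k$ positions.

- A *$\mathsf c$-block* consists of the next $k$ uses in one continuous run of $\mathsf c$, with the first $g$ outputs discarded.
- A *$\mathsf c'$-block* is an independent use of a channel $V$. This channel acts as $(W'_k)^+$ with probability $1-\delta/8$, and otherwise outputs an erasure.

Let $O_{a,b}$ consist of $a$ $\mathsf c$-blocks and $b$ $\mathsf c'$-blocks, together with their positions, all drawn uniformly without replacement. Put $G(a,b)=H(\mathbf X|O_{a,b})$. The unused positions form the *pool* $\Omega$. If $a+b\le N$, then $|\Omega|\ge\delta n/9$.

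Given an observation $O$, let $\mu_i$ be the posterior law of $X_i$, and let $\nu_O$ be the empirical distribution of $(\mu_i)_{i\in\Omega}$. For a uniformly drawn tuple $B$ of $k$ distinct pool positions, let $\mu_B$ be the posterior law of $X_B$, and let $\bar\mu_B=\bigotimes_{i\in B}\mu_i$.

**Lemma 2.** *For a suitable $k$, the following holds for every prior. Let $O$ be $O_{a,b}$, possibly supplemented by the values of $\mathbf X$ at further uniformly drawn positions, with $|\Omega|\ge\delta n/9$. Let $O^{\mathsf c}$ and $O^{\mathsf c'}$ extend $O$ by one block of the indicated kind. Then*
$$H(\mathbf X|O^{\mathsf c})-H(\mathbf X|O^{\mathsf c'})\le2kL\,E\|\mu_B-\bar\mu_B\|-E\,e(\nu_O).\tag{5}$$

**Lemma 3.** *For every prior and $a+b\le M$, we have $G(a,b)\le G(0,a+b)+Kn^{2/3}$.*

**Lemma 4.** *If $b\ge M-R$, a receiver holding $O_{0,b}$ can simulate $(1-\delta)n$ interleaved uses of $\mathsf c'$. For every input, the simulation fails with probability at most $\exp(-\gamma n)$.*

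The next lemma does not use (i).

**Lemma 5.** *Let $O$ be $O_{a,b}$, or the observation from at most $n$ interleaved uses of a positive Markov channel. For all $\mu$, $\mathbf x$ and $t>0$, when $\mathbf x$ is sent, $\imath_\mu(\mathbf x;O)$ differs from its mean by more than $tn$ with probability at most $2\exp(-t^2n/K)$.*

For the last two lemmas, fix a code $\mathcal C$ and put
$$\varepsilon=\varepsilon_{(1-\delta)n}[\mathsf c'](\mathcal C)+\exp(-\gamma_0n),$$
where $\gamma_0>0$ is a sufficiently small constant.

**Lemma 6.** *If $\varepsilon\le1/8$, then $G(0,M)\le K\varepsilon$ for every prior on $\mathcal C$.*

**Lemma 7.** *For each $\alpha>0$ there is $\gamma>0$ with the following property. Suppose $\varepsilon\le1/8$, $a\ge R$ and $a+b=N-1$. For any prior on $\mathcal C$, draw $\mathbf X'$ from the posterior given $O_{a,b}$, conditionally independently of $\mathbf X$. Let $d$ be the number of pool positions where the two words differ. Then $\Pr(d\ge\alpha n)\le\exp(-\gamma n)$.*

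**Proof of Theorem 1.**

*(i) implies (ii).* Lemmas 3 and 4 give
$$H_n[\mathsf c](\mu)\le G(M,0)\le G(0,M)+o(n)\le H_{(1-\delta)n}[\mathsf c'](\mu)+o(n).$$
Here the failure event in Lemma 4 costs at most $\log2+n\exp(-\gamma n)\log q$. The remaining uses of $\mathsf c'$ carry at most $(\delta n+1)\log|\mathcal Y'|$ nats, where $\mathcal Y'$ is its output alphabet. Since $\delta$ is arbitrary, (ii) follows.

*(i) implies (iii).* By enlarging $K$, we may assume that $n$ is large and $\varepsilon\le1/8$. Fix a prior on $\mathcal C$, and let $O=O_{a,b}$ be as in Lemma 7.

Choose a mode of each $\mu_i$, and say that position $i$ *deviates* if $X_i$ differs from that mode. Let $\Delta$ be the fraction of pool positions that deviate. Then $E[\Delta|O]=e(\nu_O)$.

For $\lambda\in\{\mu_B,\bar\mu_B\}$, let $s(\lambda)$ be the expected number of ordered pairs of distinct deviating positions in $B$. Words with several deviations have total mass at most $s(\lambda)/2$. The mass of a word with one deviation is the corresponding marginal probability minus a nonnegative correction, and these corrections sum to at most $s(\lambda)$. The two laws have the same marginals, so
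$$\|\mu_B-\bar\mu_B\|\le\tfrac32\big(s(\mu_B)+s(\bar\mu_B)\big).$$
Averaged over $B$, the two terms in parentheses are at most $k^2E[\Delta^2|O]$ and $k^2E[\Delta|O]^2$. Hence
$$E\|\mu_B-\bar\mu_B\|\le3k^2E\Delta^2.\tag{6}$$

At a deviating position, $X_i$ has posterior probability at most $1/2$, so $X_i'\ne X_i$ with conditional probability at least $1/2$. Thus
$$\Delta\le\frac{2E[d\mid\mathbf X,O]}{|\Omega|}\le\frac{18\alpha}\delta+2\Pr(d\ge\alpha n\mid\mathbf X,O).$$
Multiplying by $\Delta\le1$ and using Lemma 7,
$$E\Delta^2\le\frac{18\alpha}{\delta}E\,e(\nu_O)+2\exp(-\gamma n).\tag{7}$$

Take $\alpha=\delta/(108k^3L)$. When (6) and (7) are inserted in (5), the terms in $E\,e(\nu_O)$ cancel, leaving
$$G(a+1,b)\le G(a,b+1)+12k^3L\exp(-\gamma n).$$
Sum over $a=R,\ldots,N-1$. Since $G(R,M)\le G(0,M)$, Lemma 6 gives
$$H_n[\mathsf c](\mu)\le G(N,0)\le K\varepsilon+Kn\exp(-\gamma n).$$
The MAP error probability is at most the equivocation in nats. Maximizing over priors and decreasing $\gamma$ proves (4). Clearly (iii) implies (iv).

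*If (i) fails, so do (ii) and (iv).* Choose $\nu$, $\delta$ and $r$ with
$$I[\mathsf c](\nu)<r<(1-\delta)I[\mathsf c'](\nu).$$
Let $\mu$ be a product of $n$ laws from the support of $\nu$, whose empirical distribution tends to $\nu$.

Consider $\rho n$ interleaved uses of $\mathsf c$, with $0<\rho\le1$. Given the positions, the inputs are independent. Cut them into segments of any fixed length $j$. Superadditivity gives the lower bound below, and revealing the boundary states gives the upper bound:
$$\frac\rho jJ(\nu,W_j)-o(1)\le\frac{I(\mathbf X;O)}n\le\frac\rho jJ(\nu,W_j^+)+o(1).$$
By Lemma 1, $I(\mathbf X;O)/n\to\rho I[\mathsf c](\nu)$. The same holds for $\mathsf c'$. Taking $\rho=1$ refutes (ii).

Changing one coordinate of $\mathbf x$ changes the conditional mean of $\imath_\mu(\mathbf x;O)$ by at most $3L$, because the observations can be coupled to differ in at most one output. By the bounded differences inequality [17] and Lemma 5, $\imath_\mu(\mathbf X;O)/n$ converges in probability to the same limit.

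Draw $2\lceil\exp(rn)\rceil$ codewords independently from $\mu$. With $(1-\delta)n$ uses of $\mathsf c'$, threshold decoding has expected average error at most
$$\Pr(\imath_\mu\le rn+\sqrt n)+O(\exp(-\sqrt n))\to0 .$$
With $n$ uses of $\mathsf c$, the best decoder has expected average success probability at most
$$\Pr(\imath_\mu>rn-\sqrt n)+\exp(-\sqrt n)\to0 .$$
Fix codebooks for which both quantities vanish, and keep the half of the words with the smallest errors on $\mathsf c'$. Their maximal error tends to zero, so they are eventually distinct. The best average success probability on $\mathsf c$ at most doubles. This refutes (iv) and proves the last assertion. ∎

### C. Discussion

Section III-B and Theorem 1 extend the ordering of [5] to arbitrary interleaved inputs and codes.

**Corollary 1.** *If $\mathsf c$ is positive and separating, and $\mathsf c'\in\mathcal D_{\mathsf c}$ is positive, then (ii)–(iv) hold.*

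The theorem also applies to channels whose state depends on the input, such as finite-output intersymbol interference channels. By *scrambling* we mean adding iid uniform bits, known to the receiver, to the transmitted word.

**Corollary 2.** *Consider an indecomposable finite-state channel with binary inputs and finitely many outputs, started in its steady state for uniform inputs. Suppose that, for some $\ell$, distinct input words of length $\ell$ have distinct output laws. Let $C_{\rm sym}$ be its information rate for uniform iid inputs, and let $0<p<1/2$ satisfy $\log2-h(p)<C_{\rm sym}$. Then there are $K,\gamma>0$ such that every code $\mathcal C\subseteq\{0,1\}^n$, randomly interleaved and scrambled, can be decoded with maximal block error probability at most*
$$K\,\varepsilon_n[\mathrm{BSC}(p)](\mathcal C)+K\exp(-\gamma n).$$

*Proof.* The scrambled inputs $Z_t$ are iid uniform, whatever the interleaved word $\mathbf x$. Thus $(S_t,Z_t,Y_t,S_{t+1})$ is a stationary Markov chain whose law does not depend on $\mathbf x$. It is regular on its support, because the uniform-input state chain of an indecomposable channel is regular on its unique recurrent class [10, Lemma 6]. The receiver sees $(Y_t,Z_t\oplus x_t)$. This is an additive Markov channel, and it is separating by hypothesis.

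Let the receiver replace each output pair, independently with probability $\beta$, by a uniform pair. For $0<\beta<1$ this noise has an invertible matrix, so the resulting channel $\mathsf c$ is positive, separating and additive. By (2), its uniform-input rate exceeds $\log2-h(p)$ when $\beta$ is small. By (3), $\mathsf c\succeq\mathrm{BSC}(p')$ for some $0<p'<p$.

Define $\delta$ by $p=(1-2\delta)p'+\delta$. Then $\mathrm{BSC}(p)$ is $\mathrm{BSC}(p')$ with each output replaced by a fair coin with probability $2\delta$. Hence $(1-\delta)n$ interleaved uses of $\mathrm{BSC}(p')$ simulate $n$ uses of $\mathrm{BSC}(p)$, unless a Binomial$(n,1-2\delta)$ variable exceeds $(1-\delta)n$. That event is exponentially unlikely. Now apply (4). ∎

Reed–Muller codes achieve the capacity of the BSC with vanishing block error [18]. They therefore have vanishing block error at every rate below $C_{\rm sym}$ on these channels, which include all the injective indecomposable channels of [10]. This answers the block error question of [10] when a random interleaver is permitted. The scheme in that paper does not use one.

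If every state of a Markov channel is a BSC, the channel is already additive and $C_{\rm sym}$ is its capacity. Provided it is separating, every code family that achieves the capacity of the corresponding BSC then achieves its capacity with interleaving alone.

**Example 2.** The interleaver is needed even for broken chains. Let $\mathsf c=\mathsf g$ from Example 1. Breaking its chain at every step gives $\mathsf c'=\mathrm{BSC}(0.2)$. Send each bit of an outer code $r$ times in succession.

Without interleaving, all $r$ uses of $\mathsf c$ fall in the bad state with probability $\frac12(0.9)^{r-1}$. Even if the states are revealed, the capacity per outer bit falls short of $\log2$ by at least $(1.8\sqrt{0.21})^{r+o(r)}$, and $1.8\sqrt{0.21}>0.824$. On $\mathsf c'$ with independent erasures of probability $0.1$, the Bhattacharyya bound makes the shortfall at most $0.82^r$.

For large $r$, a good outer code of intermediate rate is therefore reliable on $\mathsf c'$ with $\delta=0.05$, but not on the uninterleaved $\mathsf c$.

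**Example 3.** Change the inversion probabilities of $\mathsf g$ to $0.1$ and $0.9$. The capacity is positive, so (3) gives $\mathsf c\succeq\mathrm{BSC}(p)$ for some $0<p<1/2$. However, the noise law is invariant under complementation, so the repetition code $\{0^n,1^n\}$ cannot be decoded. Thus separation cannot be omitted from Theorem 1.

We have not determined whether positivity can be removed from Theorem 1, or when an efficient decoder for $\mathsf c'$ yields one for $\mathsf c$.

## Appendix

### A. Proof of Lemma 1

The first inequality is (2). Revealing every $k$th state gives $J(\nu,W_{mk})\le mJ(\nu,W_k^+)$, which proves the second. Its case $k=1$, with (1), gives $I[\mathsf c](\nu)\le Le(\nu)$.

If $\mathsf c$ is separating, Pinsker's inequality and the triangle inequality give
$$I(\lambda,W_\ell)\ge\tfrac12\sum_{u,u'}\lambda(u)\lambda(u')\|W_\ell(\cdot|u)-W_\ell(\cdot|u')\|^2\ge\tfrac12d_0^2e(\lambda).$$
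We may therefore take $\kappa=d_0^2/(2\ell)$.

For the third inequality, put $\Gamma_t=(Y_1^k,A_1^k,X_1^{t-1})$. Then
$$J(\nu,W_k^+)-J(\nu,W_k)=\sum_t\big[I(X_t;S_1|\Gamma_t)+I(X_t;S_{k+1}|\Gamma_t,S_1)\big].\tag{8}$$

We use the standard forgetting argument for hidden Markov models [19]. Given $\Gamma_t$, the law of the states is the original path law reweighted by factors $\phi_u(s_u)\in[w,1]$. Choose $m$ so that all entries of $\mathbf P^m$ are at least some $\beta>0$. The reweighted $m$-step matrices $T$ have entries in $[w^m\beta,1]$.

Each conditional forward kernel is proportional to $T(s,s')f(s')$ for some $f\ge0$. All its rows therefore dominate $w^m\beta f/\sum f$. The same holds for backward kernels, also when $S_1$ is fixed. Changing a boundary state at distance $j$ from $t$ thus changes the law of $S_t$ by at most $\theta_j=(1-w^m\beta)^{\lfloor j/m\rfloor}$ in total variation.

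Given $\Gamma_t$ and all states, the probability of $X_t=x$ is proportional to $A_t(x)W(Y_t|x,S_t)$, and lies in $[wA_t(x),A_t(x)/w]$. Changing the boundary state changes the conditional probability of $x$ by at most $\theta_jA_t(x)/w$. For a mode of $A_t$, normalization bounds the change by $\theta_je(A_t)/w$.

The $\chi^2$ divergence between the two laws of $X_t$ is consequently at most $(1+q)w^{-3}\theta_j^2e(A_t)$. Its expectation bounds the corresponding term in (8). Since $\sum_j\theta_j^2<\infty$, the lemma follows. ∎

### B. Proof of Lemma 2

Let $U$ apply $W_{k-g}$ to the last $k-g$ inputs of a block. By (i) and Lemma 1, every profile satisfies
$$J(\nu,U)-J(\nu,V)\ge\big(\delta\kappa k/8-gL-2K_0\big)e(\nu).\tag{9}$$
Put $\eta=\max_{s,s'}|\mathbf P^g(s,s')/\pi(s')-1|$, which decays exponentially in $g$. Fix $k$ so large that $k-g\ge\ell$, $\eta\le d_0/2$, and
$$\delta\kappa k/8-gL-2K_0-2\eta k(kL+6)\ge2.\tag{10}$$

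Condition on $O$ and $B$. A new $\mathsf c'$-block carries information $I(\mu_B,V)$ about $\mathbf X$. A new $\mathsf c$-block carries at least $I(\mu_B,\tilde U)$, where $\tilde U$ is the conditional law of its retained outputs given $X_B$. Its initial state may depend on $X_B$, but $g$ fresh transitions precede the retained outputs. Hence, entrywise,
$$(1-\eta)U\le\tilde U\le(1+\eta)U.\tag{11}$$

Along $U_t=(1-t)U+t\tilde U$, log-likelihood ratios are at most $kL+2$, and $|\tilde U-U|\le2\eta U_t$. If $\imath$ is the information density of $(\mu_B,U_t)$, it follows that
$$\Big|\frac d{dt}I(\mu_B,U_t)\Big|\le2\eta E|\imath| .$$
The mean of the negative part of $\imath$ is at most the distance between the joint input-output law and the product of its marginals. That distance is at most $2e(\mu_B)$. By (1), $E|\imath|\le(kL+6)e(\mu_B)$.

Also $e(\mu_B)\le\sum_{i\in B}e(\mu_i)$. Replacing $\tilde U$ by $U$ therefore costs at most $2\eta k(kL+6)e(\nu_O)$ on average over $B$.

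Next, by (1), replacing $\mu_B$ by $\bar\mu_B$ in both informations costs at most $2kL\|\mu_B-\bar\mu_B\|$.

Finally, consider $I(\bar\mu_B,U)-I(\bar\mu_B,V)$. Its absolute value is at most $kL\sum_{i\in B}e(\mu_i)$. If $B$ were sampled with replacement, its mean would be the left side of (9) at $\nu_O$. A repetition has probability at most $k^2/|\Omega|$, and each position is uniform whether or not a repetition occurs. Sampling without replacement thus changes the mean by at most $2k^4Le(\nu_O)/|\Omega|\le e(\nu_O)$.

Combining these three estimates with (9) and (10) proves (5). ∎

### C. Proof of Lemma 3

We use the pinning argument of [13], [14]. Supplement $O_{a,b}$ by the values of $\mathbf X$ at $\tau$ random pool positions. Let $f_\tau\in[0,\log q]$ be the conditional entropy of one more randomly chosen pool symbol. By the chain rule,
$$E\,D(\mu_B\|\bar\mu_B)=\sum_{j=0}^{k-1}(f_\tau-f_{\tau+j}).$$
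Summed over $0\le\tau<\Theta$, this is at most $k^2\log q$. By the Pinsker and Jensen inequalities, the average of $E\|\mu_B-\bar\mu_B\|$ over these $\tau$ is at most $K\Theta^{-1/2}$.

Take $\Theta=\lceil n^{2/3}\rceil$, so that the pool remains large enough for Lemma 2. Apply that lemma to each of the $a$ exchanges and average over $\tau$. Revealing the symbols changes equivocation by at most $\Theta\log q$, so
$$G(a,b)\le G(0,a+b)+\Theta\log q+Kn\Theta^{-1/2}.\qquad∎$$

### D. Proof of Lemma 4

Sort the unerased blocks into stacks according to their initial states. Draw a state $s$ from the steady state $\pi'$ of $\mathsf c'$. Take the next block from stack $s$, replace $s$ by that block's terminal state, and repeat. Stop after $m=\lceil(1-\delta)n/k\rceil$ blocks and discard the surplus outputs.

If the stacks are padded with independent fictitious blocks, the selected state paths concatenate to an exact steady-state path of $\mathbf P'$. The selection depends only on states and erasure marks, which are independent of the input and the positions. Give the selected fictitious blocks uniformly drawn positions not used by the other selected blocks. The result then has exactly the required law.

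The simulation fails only if a fictitious block is used. Stack $s$ contains a Binomial$(b,(1-\delta/8)\pi'(s))$ number of real blocks. The demand on it is the number of visits to $s$ in $m$ steps of the regular chain $(\mathbf P')^k$. Since
$$(1-\delta/8)kb\ge(1-\delta/2)n-k,$$
the mean supply exceeds the mean demand by a positive multiple of $n$. Both counts concentrate exponentially, and the lemma follows. ∎

### E. Proof of Lemma 5

The probability of the positions cancels from $\imath_\mu$. By positivity, changing the position and output of one channel use, or changing one whole $\mathsf c'$-block, changes every ratio $p(O|\mathbf x')/p(O|\mathbf x)$ by a bounded factor. It therefore changes $\imath_\mu(\mathbf x;O)$ by a bounded amount. This remains true if repeated positions are allowed.

Expose the channel uses in order, including their hidden states, and then expose the $\mathsf c'$-blocks. Two histories that differ only in the latest item can be continued together as follows.

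- Match the remaining positions by a bijection that moves at most $k$ of them.
- Couple the state chains so that they merge in bounded expected time, which is possible by regularity.
- Use the same output whenever input and state agree, and the same states and erasure marks in later $\mathsf c'$-blocks.

The expected number of differing items is bounded. The Doob martingale thus has at most $n$ bounded increments, and Azuma's inequality [17] applies. ∎

### F. Proof of Lemma 6

We first record a property of any prior $\mu_*$ on $\mathcal C$ that maximizes $G(a,b)$. Up to a common constant, the derivative of the equivocation in $\mu(\mathbf x)$ is
$$-\log\mu(\mathbf x)-E[\imath_\mu(\mathbf x;O)\mid\mathbf X=\mathbf x].$$
By positivity, the second term is bounded as $\mu$ varies. Hence $\mu_*$ has full support, and the derivatives at $\mu_*$ are all equal. In other words,
$$E[-\log\mu_*(\mathbf x|O)\mid\mathbf X=\mathbf x]=\max_\mu G(a,b)\quad\text{for every }\mathbf x\in\mathcal C.\tag{12}$$

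The rest is a threshold argument in the spirit of [20], applied to equivocation. Let $\Phi_b=\max_\mu G(0,b)$. For $M-R\le b\le M$, use a maximizing prior and put $F=-\log\mu_*(\mathbf X|O_{0,b})$.

*Upper bound on the variance.* By (12), $\operatorname{Var}F=E\operatorname{Var}(F|\mathbf X)$. Given $\mathbf X$, the observation is a function of a uniform permutation $\sigma$ and $b$ independent noise variables, one per block. The spectral gap of random transpositions [21] gives, for every function $f$,
$$\operatorname{Var}f(\sigma)\le\frac1{2n}\sum_{i<j}E\big(f(\sigma)-f(\sigma\circ(i\,j))\big)^2 .$$
Together with the Efron–Stein inequality [17], this yields
$$\operatorname{Var}F\le n\max E(F-F')^2,$$
where $F'$ results from one transposition or from resampling one noise variable.

Each such operation preserves the law and affects at most two blocks. Remove two blocks that include the affected ones, and let $F^-$ be the corresponding value of $F$. With $\xi=F^--F$, we have $E(F-F')^2\le4E\xi^2$. Moreover,
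$$|\xi|\le2kL,\qquad E\exp(-\xi)=1,\qquad E\xi\le\Phi_{b-2}-\Phi_b .$$
On this bounded interval, $\xi^2\le K(\xi-1+\exp(-\xi))$. Hence
$$\operatorname{Var}F\le Kn(\Phi_{b-2}-\Phi_b).\tag{13}$$

*Lower bound on the variance.* By Lemma 4, for small $\gamma_0$, the MAP error from $O_{0,b}$ is at most $\varepsilon$. Posterior sampling at most doubles the error, so
$$E\frac F{1+F}\le E[1-\exp(-F)]\le2\varepsilon .$$
By the Cauchy–Schwarz inequality,
$$\Phi_b^2\le2\varepsilon\big(\Phi_b+\Phi_b^2+\operatorname{Var}F\big).$$
If $\Phi_b\ge8\varepsilon$, then $\varepsilon\le1/8$ gives $\operatorname{Var}F\ge\Phi_b^2/(4\varepsilon)$.

*Iteration.* Put $u_b=\Phi_b/\varepsilon$. By (13), there is a constant $K_1$ such that
$$u_b\ge8\quad\Longrightarrow\quad u_{b-2}\ge u_b+\frac{u_b^2}{K_1n}.$$
Starting from $b=M$, at least $R/2$ such steps are available. Passing from level $u$ to level $2u$ takes at most $K_1n/u+1$ steps, so $j$ doublings take at most $2K_1n/u_M+j$ steps.

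If $u_M\ge\max(8,16K_1n/R)$, at least $\lfloor R/4\rfloor$ doublings occur. This would give
$$n\log q\ge2^{\lfloor R/4\rfloor}\exp(-\gamma_0n),$$
which is false for small $\gamma_0$ and large $n$. Since $n/R$ is bounded, $u_M\le K$. ∎

### G. Proof of Lemma 7

Split $O_{a,b}$ into $O^-=O_{a-R,b}$ and the last $R$ $\mathsf c$-blocks, denoted by $Z$.

*A short list from $O^-$.* The observation $O^-$ has $M-1$ blocks, and one $\mathsf c'$-block carries at most $kL$ nats. By Lemmas 3 and 6, $H(\mathbf X|O^-)\le Kn^{2/3}$ for every prior on $\mathcal C$. Let $\mu_*$ maximize this equivocation. For a constant $\zeta>0$, define
$$\mathcal L=\{\mathbf x\in\mathcal C:\ \mu_*(\mathbf x|O^-)\ge\exp(-\zeta n)\}.$$
Then $|\mathcal L|\le\exp(\zeta n)$. By (12) and Lemma 5, whichever codeword is sent, it lies in $\mathcal L$ except with exponentially small probability.

Now return to the given prior. The pairs $(\mathbf X,O^-)$ and $(\mathbf X',O^-)$ have the same law. Hence both words lie in $\mathcal L$, except with exponentially small probability.

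*Separating distant pairs with $Z$.* Condition on $O^-$, and let $\mathbf x,\mathbf x'$ differ in at least $\alpha n$ positions of its pool. Write $Q(z|\mathbf x)$ for the conditional law of $Z$.

Consider a block whose last position is one where the words differ. By (11) and $\eta\le d_0/2$, the two conditional laws of its last $\ell$ outputs are at distance at least $d_0/2$, whatever the earlier outputs. The conditional Bhattacharyya coefficient of the block is thus at most $1-\chi$, where $\chi=1-\sqrt{1-d_0^2/4}>0$. For any other block it is at most $1$.

Let $T$ count the blocks of the first type. Summing over the outputs from the last block backwards gives
$$\sum_z\sqrt{Q(z|\mathbf x)Q(z|\mathbf x')}\le E(1-\chi)^T\le(1-\alpha\chi)^R .$$
The last step is Hoeffding's comparison of sampling without and with replacement [22].

Let $p$ be the posterior given $O^-$, and let $Q(z)=\sum_{\mathbf u}p(\mathbf u)Q(z|\mathbf u)$. Each summand is at most $Q(z)$, so
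$$
\begin{aligned}
\Pr(\mathbf X=\mathbf x,\mathbf X'=\mathbf x'\mid O^-)&=\sum_z\frac{p(\mathbf x)Q(z|\mathbf x)\,p(\mathbf x')Q(z|\mathbf x')}{Q(z)}\\
&\le\sum_z\sqrt{Q(z|\mathbf x)Q(z|\mathbf x')}\le\exp(-\alpha\chi R).
\end{aligned}
$$

There are at most $\exp(2\zeta n)$ pairs in $\mathcal L$. Choose $\zeta$ so that $2\zeta n\le\alpha\chi R/2$ for large $n$. The pool of $O_{a,b}$ is contained in that of $O^-$, so a union bound completes the proof. ∎
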